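# Score Fusion Is Universal: The Sample Complexity of Fusing Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

ScoreFusion (Liu et al., 2025) generates data from a convex combination of the scores of $k$ pre-trained diffusion models and learns only the weights. We show that the distributions produced by this sampler have no dimension-free sample complexity, and we determine the rate that holds instead. Our main construction shows that fusing two models is universal. As the single weight varies, the output can follow any prescribed continuous curve of densities, while two extra coordinates reveal only whether the weight exceeds $1/2$. We prove that this last bit cannot be hidden. A second construction needs no extra coordinates and shows that no finite sample size suffices for all pairs of models, even on the real line. For models with $O(1)$-Lipschitz scores and second moments $O(d)$, the minimax total variation error from $n$ samples is $\Theta(\sqrt{k\log d/n})$ when $5\le k\le d^{1/4}$ and $k\log d\le n\le \mathrm{poly}(d)$. The lower bound holds for strongly log-concave models with condition number arbitrarily close to one.

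## 1 INTRODUCTION

This paper asks how many samples are needed to learn the weights of a fused diffusion model, when success is measured by the distribution that the fused model generates.

The question comes from Liu et al. (2025). Given diffusion models for $k$ auxiliary populations, their method runs the backward diffusion with the averaged score $\sum_i\lambda_i\nabla\log p_t^i$ and fits $\lambda$ to a small target sample. The appeal is that a nonparametric problem seems to become a $k$-parameter problem. They state a total variation bound with a dimension-free sampling term $O(n^{-1/4})$ for targets close to a Kullback–Leibler (KL) barycenter of the auxiliaries.

Two families are involved. The KL barycenters $\bar\mu_\lambda$ form an exponential family, which classical methods learn at a dimension-free rate. The sampler outputs a law $q_\lambda$. Lemma 6 of Liu et al. identifies the two, but score combination is known not to sample the corresponding product of densities in general (Du et al., 2023; Bradley and Nakkiran, 2024; Chidambaram et al., 2024). Razafindralambo et al. (2026) and Soiffer et al. (2026) give Gaussian examples with convex weights, and Skreta et al. (2025) correct the discrepancy by reweighting. These works compare the two laws at a fixed weight. They leave open whether $\{q_\lambda\}$, although different from $\{\bar\mu_\lambda\}$, is just as easy to learn.

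Neighboring results do not settle this. Tzen and Raginsky (2019) prove that diffusions are expressive when the whole drift is adapted to the target, whereas our drifts are fixed and one scalar varies. Bento et al. (2011) prove lower bounds for learning drifts from entire trajectories, whereas we observe only endpoints. Dennehy et al. (2026) study the weights of a mixture of densities. We know of no earlier universality theorem or minimax bound for $\{q_\lambda\}$.

Our constructions share one mechanism. Early in the backward process, the sampler *writes* the weight into its position. It then *reads* that position to decide what to generate, and finally *erases* the record. The pattern is borrowed from reversible computation (Bennett, 1973). The difficulty is to carry it out with drifts that are exact scores of fixed distributions.

We make three contributions.

- **Universality.** Two models can realize any continuous curve of densities, with two extra coordinates that disclose only the sign of $\lambda-1/2$ (Theorem 1). They can realize any finite list of densities with no extra coordinates (Theorem 2). Consequently, even one weight has unbounded sample complexity (Corollary 1).
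- **Rigidity.** The sign of $\lambda-1/2$ cannot be erased. If the outputs nearly agree at two weights on opposite sides of $1/2$, then all outputs nearly agree (Theorem 3).
- **The minimax rate.** With $L$-Lipschitz scores and second moments at most $M$, one can compete with the best fused law at rate $\sqrt{k\log(LMn)/n}$ (Theorem 4). A lower bound of $\sqrt{k\log M/n}$ holds even when all but one of the models are Gaussian (Theorem 5).

Section 2 fixes the setting, Section 3 describes what fusion can express, Section 4 gives the statistical results, and Section 5 concludes. Proofs are in the Supplementary Materials.

## 2 PRELIMINARIES AND SETUP

### 2.1 Notations

We write $\Delta_k$ for the probability simplex, $\gamma$ for the standard Gaussian measure, $\delta_x$ for a point mass, and $B$ for a standard Brownian motion. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The heat semigroup is $P_rf(x)=\mathbb E f(x+\sqrt r\,\xi)$ with $\xi\sim\gamma$. With two models we use indices $0,1$ and weights $(1-\lambda,\lambda)$, where $\lambda\in[0,1]$.

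An *estimator* sees $n$ i.i.d. target samples and knows the auxiliary distributions exactly. In our lower bounds it may be randomized, use unlimited computation, and output any distribution.

### 2.2 Kullback–Leibler Barycenters

Let $\mu_1,\dots,\mu_k$ have positive densities $p^1,\dots,p^k$ on $\mathbb R^d$. The minimizer $\bar\mu_\lambda$ of $\sum_i\lambda_iD_{\rm KL}(\cdot\,\|\,\mu_i)$ has density proportional to $\prod_i(p^i)^{\lambda_i}$. This is an exponential family with $k$ sufficient statistics. Minimum distance estimation therefore learns it with error $O(\sqrt{k/n})$, whatever the auxiliaries are (Devroye and Lugosi, 2001, Chapter 8). This is the benchmark for our results.

### 2.3 Background on Diffusion Models

Let $p^i_t$ be the density at time $t$ of the forward process $dY=-Y\,dt+\sqrt2\,dB$ started from $\mu_i$. Other constant coefficients reduce to these by rescaling. The fused sampler runs from $t=\infty$ down to $t=0$ with drift $y+2\sum_i\lambda_i\nabla\log p^i_t(y)$. Under the substitution $s=e^{-2t}$, $X_s=\sqrt s\,Y_t$, it becomes

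$$
dX_s=\sum_i\lambda_iu_i(s,X_s)\,ds+dB_s,\qquad X_0=0,\quad 0\le s\le1. \tag{1}
$$

Here, with $f_i=d\mu_i/d\gamma$,

$$
u_i(s,x)=\nabla\log P_{1-s}f_i(x)=\frac xs+\frac1{\sqrt s}\nabla\log p^i_t\Big(\frac x{\sqrt s}\Big). \tag{2}
$$

**Definition 1.** The model $\mu_i$ is *regular* if it has a positive density and $u_i$ is continuous on $[0,1]\times\mathbb R^d$ and Lipschitz in $x$, uniformly in $s$. For regular models, $Q_\lambda$ denotes the path law of (1). The *fused law* $q_\lambda$ is the law of $X_1$.

By (2), regular models have Lipschitz scores at all noise levels. We use exact scores and continuous time, so our lower bounds owe nothing to training or discretization error.

Starting the sampler from $\gamma$ at a finite horizon $T$ amounts to switching off the drift in (1) for $s<e^{-2T}$. For fixed regular models this changes $q_\lambda$ by $O(e^{-T})$ in total variation, uniformly in $\lambda$ (Lemma 1). Our examples therefore persist for all large $T$.

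## 3 THE EXPRESSIVE POWER OF FUSION

Section 3.1 shows that the curve $\lambda\mapsto q_\lambda$ can be almost anything. Section 3.2 identifies a constraint that it always obeys.

### 3.1 Universality

**Theorem 1.** *Let $(\nu_\lambda)_{\lambda\in[0,1]}$ be absolutely continuous distributions on $\mathbb R^d$ that depend continuously on $\lambda$ in total variation, and let $0<\varepsilon<1/4$. There are regular models $\mu_0,\mu_1$ on $\mathbb R^2\times\mathbb R^d$ and Gaussian measures $\Gamma_-,\Gamma_+$ on $\mathbb R^2$ such that:*

*(a) for every $\lambda\in[0,1]$, the $\mathbb R^d$-marginal of $q_\lambda$ is within $\varepsilon$ of $\nu_\lambda$ in total variation;*

*(b) the full output satisfies*

$$
\begin{aligned}
\mathrm{TV}(q_\lambda,\Gamma_-\otimes\nu_\lambda)&\le\varepsilon &&\text{for }\lambda\in[\varepsilon,\tfrac12-\varepsilon],\\
\mathrm{TV}(q_\lambda,\Gamma_+\otimes\nu_\lambda)&\le\varepsilon &&\text{for }\lambda\in[\tfrac12+\varepsilon,1-\varepsilon].
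\end{aligned}
$$

Part (a) says that the two endpoint populations put no restriction on what the $d$ data coordinates do between them. Part (b) carries the statistical content. On either interval the extra coordinates are essentially pure noise, so they do not help to locate $\lambda$. Every continuous one-parameter family of densities is thus, to arbitrary accuracy, a fusion family padded with independent noise.

If the weights may be chosen together with the models, the padding is unnecessary.

**Theorem 2.** *Let $\nu_1,\dots,\nu_N$ be absolutely continuous distributions on $\mathbb R^d$, $d\ge1$, and let $\varepsilon>0$. There are regular models $\mu_0,\mu_1$ on $\mathbb R^d$ and weights $\lambda_1,\dots,\lambda_N\in(0,1)$ with $\mathrm{TV}(q_{\lambda_j},\nu_j)\le\varepsilon$ for every $j$. Both models are finite Gaussian mixtures, and $\mu_1$ has two components.*

### 3.2 Rigidity Across Equal Weights

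**Theorem 3.** *For any regular $\mu_0,\mu_1$ and any $\lambda\in[0,1]$,*

$$
\frac{dq_\lambda}{dq_{1-\lambda}}=\Big(\frac{p^1}{p^0}\Big)^{2\lambda-1}. \tag{3}
$$

*Let $\kappa>0$, let $0\le\lambda_-\le\frac12-\kappa$ and $\frac12+\kappa\le\lambda_+\le1$, and put $D=\mathrm{TV}(q_{\lambda_-},q_{\lambda_+})$. Then*

$$
\sup_{\lambda\in[0,1]}\mathrm{TV}(q_\lambda,q_{\lambda_+})\le\frac{4\sqrt D}{\kappa}
\qquad\text{and}\qquad
1-D\le2\Big(\int\sqrt{p^0p^1}\Big)^{\kappa^2/2}. \tag{4}
$$

The first inequality shows that Theorem 1(b) cannot hold with $\Gamma_-=\Gamma_+$, however many extra coordinates are allowed. Indeed, a curve with $\nu_{1/4}=\nu_{3/4}$ and $\mathrm{TV}(\nu_{3/4},\nu_{7/8})=1$ would give $1-2\varepsilon\le16\sqrt{2\varepsilon}$, which fails for small $\varepsilon$. The second inequality shows that when the auxiliaries barely overlap, one sample distinguishes $\lambda_-$ from $\lambda_+$.

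## 4 CONVERGENCE RESULTS AND LOWER BOUNDS

We now turn to learning. Without quantitative assumptions on the auxiliaries there is no guarantee, even if the target is exactly a fused law.

**Corollary 1.** *For every $n$ and $\varepsilon>0$ there are two regular models on $\mathbb R$ such that every estimator $\hat\nu$ based on $n$ samples from $q_\lambda$ satisfies*

$$
\sup_{\lambda\in[0,1]}\mathbb E\,\mathrm{TV}(\hat\nu,q_\lambda)\ge1-\varepsilon .
$$

*On $\mathbb R^3$ the same holds with $\lambda$ restricted to any prescribed interval of positive length.*

We therefore impose the smoothness and moment conditions of Liu et al. We omit their compact support condition, since a density with a globally Lipschitz score is positive everywhere.

**Assumption 1.** The models $\mu_1,\dots,\mu_k$ are regular and have second moments at most $M$, where $M\ge d$. Every score $\nabla\log p^i_t$, $t\ge0$, is $L$-Lipschitz, where $L\ge1$.

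**Theorem 4.** *Suppose Assumption 1 holds and $n\ge2$. There is an estimator $\hat\lambda\in\Delta_k$ such that, for every target $\nu$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{TV}(\nu,q_{\hat\lambda})\le\underbrace{3\inf_{\lambda\in\Delta_k}\mathrm{TV}(\nu,q_\lambda)}_{\text{best fused law}}+\underbrace{C\sqrt{\frac{k\log(LMn)+\log(1/\delta)}{n}}}_{\text{sampling error}},
$$

*where $C$ is an absolute constant.*

**Theorem 5.** *For each $\eta\in(0,1/2]$ there are $c,M_0>0$ with the following property. Let $M\ge M_0$, $5\le k\le M^{1/4}$, $k\log M\le d\le M/2$, and $n\ge1$. There are regular models $\mu_1,\dots,\mu_k$ on $\mathbb R^d$, all but one of them Gaussian, with second moments at most $M$ and*

$$
(1-\eta)I\preceq-\nabla^2\log p^i_t\preceq(1+\eta)I\qquad\text{for all }i\text{ and all }t\ge0, \tag{5}
$$

*such that every estimator based on $n$ samples from $q_\lambda$ satisfies*

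$$
\sup_{\lambda\in\Delta_k}\mathbb E\,\mathrm{TV}(\hat\nu,q_\lambda)\ge c\min\Big\{1,\sqrt{\frac{k\log M}{n}}\Big\}.
$$

Take the natural scaling $M=2d$ and a fixed $L>1$. For large $d$, $5\le k\le d^{1/4}$ and $k\log d\le n\le d^{O(1)}$, the two theorems match:

$$
\sup_{\mu_1,\dots,\mu_k}\ \inf_{\hat\nu}\ \sup_{\lambda\in\Delta_k}\mathbb E\,\mathrm{TV}(\hat\nu,q_\lambda)\asymp\sqrt{\frac{k\log d}{n}}.
$$

So the exponent of $n$ is $1/2$ rather than $1/4$, but the dimension enters. With five models and any fixed $n$, the worst-case error stays above a constant as $d\to\infty$. Condition (5) includes the bi-Lipschitz condition on scores in Assumption 2 of Liu et al.

Our hard targets are fused laws and need not be close to a barycenter, so we do not offer them as counterexamples to the inequality stated by Liu et al. They show that its dimension-free guarantee cannot be extended to the distributions that the algorithm itself outputs, by score matching or by any other procedure.

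## 5 CONCLUSION

Averaging log-densities gives an exponential family. Averaging scores gives a family that can imitate any continuous statistical model on either side of equal weights. Smoothness restores learnability, at a logarithmic cost in dimension that near-Gaussian models already incur.

Three questions remain open. Our rates do not match for superpolynomial $n$. Theorem 5 does not cover $k\le4$ or $k>M^{1/4}$. Finally, the estimator in Theorem 4 searches a net of size exponential in $k$, and we do not know an efficient one.

# Supplementary Materials

Section A collects the tools. Section B proves Theorems 1–3. Section C proves Corollary 1 and Theorems 4 and 5.

## A BASIC TOOLS

All drifts $b(s,x)$ below are Lipschitz in $x$ and bounded at $x=0$, uniformly on the finite time interval considered. The equations then have unique strong solutions, and Girsanov's theorem applies (Karatzas and Shreve, 1991, Corollary 3.5.16).

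When all the weight is on model $i$, the path law $Q_i$ has density $f_i(X_1)$ with respect to Wiener measure (Föllmer, 1985; Lehec, 2013). Under $Q_i$ we therefore have $X_1\sim\mu_i$ and

$$
X_s=sX_1+\sqrt{s(1-s)}\,\xi,\qquad u_i(s,X_s)=\mathbb E\Big[\frac{X_1-X_s}{1-s}\,\Big|\,X_s\Big], \tag{6}
$$

where $\xi\sim\gamma$ is independent of $X_1$.

The first lemma is a standard stopped form of Girsanov's bound.

**Lemma 1.** *Let $dX=b(s,X)ds+dB$ and $dX'=b'(s,X')ds+dB$ start at the same point, and put $\tau=\int|b-b'|^2(s,X_s)\,ds$. The two path laws are within $\frac32\sqrt{\mathbb E(\tau\wedge1)}$ in total variation.*

*Proof.* Let $X''$ follow $b$ until the running integral reaches $1$, and $b'$ afterwards. Then $\mathbb P(X''\ne X)\le\mathbb E(\tau\wedge1)$. By Girsanov's theorem, the KL divergence of the law of $X''$ from that of $X'$ is at most $\frac12\mathbb E(\tau\wedge1)$. Apply Pinsker's inequality and add the two bounds. ∎

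The constructions are simplest in the coordinates of stochastic localization (Eldan, 2013). For a distribution $\rho$ with finite Laplace transform, define the *posterior*

$$
\rho^{s,\theta}(dv)\propto\exp\big(\langle\theta,v\rangle-s|v|^2/2\big)\rho(dv),\qquad s\ge0,
$$

and let $m(s,\theta)$ be its mean. The Jacobian $\nabla_\theta m$ is the posterior covariance. We use the following fact (El Alaoui and Montanari, 2022). The solution of $d\Theta=m(s,\Theta)ds+dB$ with $\Theta_0=\theta_0$ satisfies

$$
\Theta_s\overset{d}{=}\theta_0+sV+\sqrt s\,\xi,\qquad V\sim\rho^{0,\theta_0}\text{ independent of }\xi\sim\gamma. \tag{7}
$$

**Lemma 2.** *Let $\mu_i=\rho_i*\mathcal N(0,I/\Lambda)$, where the posteriors of $\rho_i$ have means $m_i$ and uniformly bounded covariances. Then $\mu_i$ is regular, and $q_\lambda$ is the law of $\Theta_\Lambda/\Lambda$, where*

$$
d\Theta_s=\sum_i\lambda_im_i(s,\Theta_s)\,ds+dB_s,\qquad\Theta_0=0. \tag{8}
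$$

*Proof.* Put $\chi=1-s+s/\Lambda$. By (6), under $Q_i$ the variable $X_s$ is $sV$ plus independent $\mathcal N(0,s\chi I)$ noise, with $V\sim\rho_i$. Its density relative to $\mathcal N(0,sI)$ is $P_{1-s}f_i$. Differentiating the logarithm gives

$$
u_i(s,x)=\frac{m_i(s/\chi,x/\chi)+(1/\Lambda-1)x}{\chi},
$$

so $\mu_i$ is regular. Since $\sum_i\lambda_i=1$, equation (1) becomes

$$
d(X/\chi)=\chi^{-2}\sum_i\lambda_im_i(s/\chi,X/\chi)\,ds+\chi^{-1}dB.
$$

The new time $s/\chi$ has differential $\chi^{-2}ds$ and runs from $0$ to $\Lambda$. This gives (8), with $\Theta_\Lambda=\Lambda X_1$. ∎

Equation (8) does not involve $\Lambda$, so $\Lambda$ can be chosen after the $\rho_i$.

## B PROOF OF RESULTS IN SECTION 3

### B.1 Proof of Theorem 1

Write points as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and write the solution of (8) as $\Theta=(X,Y,Z)$. The coordinate $x$ will record $\lambda$, and $y$ will drive the erasure. We choose parameters in the order $R,\beta,S_1,\beta',S_2,\Lambda$. None of them depends on $\lambda$.

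**Step 0: preparation.** There are probability densities $h_r$ with respect to $\gamma$, for $r\in[0,1]$, and a constant $C_0$ such that $\mathrm{TV}(h_r\gamma,\nu_r)\le\varepsilon/4$ and

$$
C_0^{-1}\le h_r\le C_0,\qquad|\nabla h_r|\le C_0,\qquad|h_r-h_{r'}|+|\nabla h_r-\nabla h_{r'}|\le C_0|r-r'|.
$$

To obtain them, take a fine grid of values of $r$. At each grid point, approximate $\nu_r$ by a smooth compactly supported density mixed with a small multiple of $\gamma$. Then interpolate linearly in $r$. Set $h_r=h_0$ for $r<0$ and $h_r=h_1$ for $r>1$.

For $R\ge3$ put $v_s=(s+1/R)^{-1}$. Let $\mathcal E$ be the event that, for all $s\ge0$,

$$
|B^x_s|\le K+s,\qquad|B^y_s|\le K+s,\qquad\Big|\int_0^sv_r\,dB^x_r\Big|\le K\sqrt R.
$$

Since $\int_0^\infty v_s^2ds=R$, we can fix $K$ depending only on $\varepsilon$ so that $\mathbb P(\mathcal E^c)\le(\varepsilon/10)^2$. In this proof, constants $C$ depend only on $C_0$ and $K$.

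**Step 1: the models.** Put $g=6R$, $a=g/\varepsilon$, $\sigma_0=-1$ and $\sigma_1=1$. For $i\in\{0,1\}$, let $\omega_i$ be the distribution on $[-3R,3R]$ with density proportional to $\exp(ix-x^2/(2R))$. For $\beta,\beta'\in(0,1]$ define

$$
\rho_i\ \propto\ \underbrace{\omega_i(dx)\,\delta_{\sigma_i(a+g)}(dy)\,h_{x/R}(z)\gamma(dz)}_{\text{segment}}
+\beta\,\delta_0(dx)\Big(\underbrace{\delta_{\sigma_ia}}_{\text{main atom}}+\underbrace{\beta'\delta_{-\sigma_ia}}_{\text{opposite atom}}\Big)(dy)\,\gamma(dz),
$$

and let $\mu_i=\rho_i*\mathcal N(0,I/\Lambda)$.

Integrate $z$ out of the posterior at $(s,\Theta_s)$. Up to a factor common to all parts, this multiplies the weight of the segment point $x$ by $F_{x/R}(s,Z_s)$, where

$$
F_r(s,\zeta)=\mathbb E\,h_r\Big(\frac{\zeta}{1+s}+\frac{\xi}{\sqrt{1+s}}\Big)\in[C_0^{-1},C_0].
$$

Put $w_r=\nabla_\zeta\log F_r$. Given the segment point $x$, the posterior mean of $z$ is $Z_s/(1+s)+w_{x/R}(s,Z_s)$. Given an atom, it is $Z_s/(1+s)$. By Step 0,

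$$
|w_r|\le\frac C{1+s},\qquad|w_r-w_{r'}|\le\frac{C|r-r'|}{1+s}. \tag{9}
$$

The coordinates $x,y$ are bounded. The posterior of $z$ has density at most $C_0^2$ relative to a Gaussian with covariance $I/(1+s)$. So the posterior covariances are bounded and Lemma 2 applies. On $\mathcal E$ we also have the crude bounds

$$
|X_s|\le(3R+1)s+K,\qquad|Y_s|\le(a+g+1)s+K. \tag{10}
$$

**Step 2: writing and reading.** Let $\lambda\in[0,1]$ and work on $\mathcal E$. By (10) and the bounds on $F$, we can fix $\beta$ so small that the atoms have total posterior mass at most $R^{-2}$. This holds in both models, for all $s\le R$ and all $\beta'\le1$.

Put $U_s=(X_s+\lambda)v_s$ and $c_i=(X_s+i)v_s=U_s+(i-\lambda)v_s$. Then $U_0=\lambda R$ and $(1-\lambda)c_0+\lambda c_1=U_s$. Hence

$$
dU_s=v_s\big[(1-\lambda)(m_0^x-c_0)+\lambda(m_1^x-c_1)\big]ds+v_s\,dB^x_s. \tag{11}
$$

Conditionally on the segment, the posterior of $x$ in model $i$ is $\mathcal N(c_i,v_s)$, restricted to $[-3R,3R]$ and reweighted by $F$.

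Suppose $s\le R$ and $|U_s-\lambda R|\le R$. Since $v_s\le R$, we have $|c_i|\le3R$. Restricting a Gaussian to an interval containing its mean does not increase its mean distance from that point. The conditional mean of $|x-c_i|$ is therefore at most $C_0^2\sqrt{v_s}$. Including the atoms,

$$
|m_i^x-c_i|\le C_0^2\sqrt{v_s}+3/R\le C\sqrt{v_s}.
$$

Since $\int_0^\infty v_s^{3/2}ds=2\sqrt R$, equation (11) gives $|U_s-\lambda R|\le C\sqrt R$ for $s\le R$, up to the first time this difference reaches $R$. For large $R$ it therefore never reaches $R$, and the bound holds on all of $[0,R]$.

It follows that on $[0,R]$, in both models, the posterior mean of $|x/R-\lambda|$ given the segment is at most $CR^{-1/2}+(1+Rs)^{-1}$. Let $e_s$ be the difference between the drift of $Z$ and

$$
b_\lambda(s,Z_s):=\frac{Z_s}{1+s}+w_\lambda(s,Z_s),
$$

which is the posterior mean for the single distribution $h_\lambda\gamma$. By (9), we always have $|e_s|\le C/(1+s)$. For $s\le R$ we have the better bound

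$$
|e_s|\le\frac{C}{1+s}\big(R^{-1/2}+(1+Rs)^{-1}\big).
$$

Thus

$$
\int_0^\infty|e_s|^2ds\le C/R\qquad\text{on }\mathcal E. \tag{12}
$$

**Step 3: erasing.** Let $\lambda\in[\frac12+\varepsilon,1-\varepsilon]$, so that $(2\lambda-1)a\in[2g,a-2g]$. We show that on $\mathcal E$ both posteriors concentrate at $(x,y)=(0,a)$.

Fix $S_1\ge K$ with $(C_0/\beta)e^{-S_1}\le1/(2a+g)$. The posterior odds of the opposite atom against the main atom are $\beta'e^{-2\sigma_iaY_s}$. By (10), we can fix $\beta'\le1/(2a)$ so that these odds are at most $1/(2a)$ for $s\le S_1$. For such $s$ we have $\sigma_im_i^y\in[a-1,a+g]$. The drift of $Y$ is then within $g$ of $(2\lambda-1)a$, and so lies in $[g,a-g]$.

Now let $s\ge S_1$, and suppose that

$$
0<Y_s<(a+g/4)s. \tag{13}
$$

By (10), $|X_s|\le4Rs$. Since $X_sx-sx^2/2\le X_s^2/(2s)$, the odds of the segment against the main atom are, in either model, at most

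$$
\frac{C_0}\beta\exp\Big(\frac{X_s^2}{2s}+g|Y_s|-gs\big(a+\tfrac g2\big)\Big)
\le\frac{C_0}\beta e^{8R^2s-g^2s/4}\le\frac{C_0}\beta e^{-s}. \tag{14}
$$

Removing the segment therefore changes $m_i^y$ by at most $1$. Since $Y_s>0$, the opposite atom of model $1$ still has odds at most $1/(2a)$. Thus $a-2\le m_1^y\le a+1$ and $|m_0^y|\le a+1$. The drift of $Y$ is at most $a+1$, and at least

$$
\lambda(a-2)-(1-\lambda)(a+1)\ge(2\lambda-1)a-2\ge g.
$$

For $s\ge S_1$ we have $|B_s^y|\le2s$. Integrating the drift bounds from time $0$ gives

$$
(g-2)s\le Y_s\le(a+3)s
$$

at $s=S_1$ and up to the first failure of (13). Since $g\ge18$, this range lies strictly inside (13). By continuity, (13) never fails.

Consequently (14) holds for all $s\ge S_1$. Moreover, in both models the odds of the atom at height $-a$ against the atom at height $a$ are at most $e^{-2aY_s}/\beta'\le e^{-s}/\beta'$. The drift of $(X,Y)$ is therefore within $C_1e^{-s}$ of $(0,a)$, where $C_1$ depends only on the parameters already fixed. Choose $S_2\ge S_1$ with $\int_{S_2}^\infty C_1^2e^{-2s}ds\le1/R$.

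For $\lambda\in[\varepsilon,\frac12-\varepsilon]$, exchange the models and replace $y$ by $-y$. This step used nothing about $\omega_i$ except its support, so it gives the same conclusion with $(0,-a)$.

**Step 4: comparison.** For $\lambda$ in either interval, define a process $\Theta'$ as follows. Its $z$-drift is $b_\lambda$ at all times. Its $(x,y)$-drift is that of (8) before time $S_2$, and the constant $(0,\pm a)$ afterwards. By (12), Step 3 and Lemma 1, the laws of $\Theta$ and $\Theta'$ on any interval $[0,\Lambda]$ are within

$$
\tfrac32\big(\mathbb P(\mathcal E^c)+C/R\big)^{1/2}\le\varepsilon/4,
$$

provided $R$ was chosen large enough.

The process $Z'$ is driven by $B^z$ alone. By (7), $Z'_\Lambda/\Lambda$ has law $(h_\lambda\gamma)*\mathcal N(0,I/\Lambda)$. As $\Lambda\to\infty$ this tends to $h_\lambda\gamma$ in total variation. The convergence is uniform in $\lambda$, because the $h_\lambda$ are convex combinations of finitely many densities.

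For $\Lambda>S_2$,

$$
\frac{(X'_\Lambda,Y'_\Lambda)}\Lambda=(0,\pm a)+\frac W\Lambda+\frac{B^{x,y}_\Lambda-B^{x,y}_{S_2}}\Lambda,
\qquad W=(X'_{S_2},Y'_{S_2})-(0,\pm a)S_2 .
$$

The last term is Gaussian with covariance $(1-S_2/\Lambda)I/\Lambda$ and is independent of $(W,Z')$. Also, $\mathbb E|W|$ is bounded uniformly in $\lambda$ and $\Lambda$. So dropping $W/\Lambda$ changes the joint law by $O(\Lambda^{-1/2})$, and replacing the covariance by $I/\Lambda$ changes it by $O(1/\Lambda)$. For large $\Lambda$ this proves (b), with $\Gamma_\pm=\mathcal N((0,\pm a),I/\Lambda)$.

For (a), replace only the $z$-drift. That comparison uses only (12), which holds for every $\lambda\in[0,1]$. ∎

### B.2 Proof of Theorem 2

Model $0$ stores widely separated translates of the targets. Model $1$ first pushes the sampler toward one translate and later moves the finished sample back.

It suffices to reach error $O(\varepsilon)$. We may assume that the $\nu_j$ are finite mixtures of Gaussians with a common covariance $hI$. Let $\mathbf e$ be a unit vector, and let $\nu_l^w$ be the translate of $\nu_l$ by $lw\mathbf e$. Put

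$$
\rho_0\propto\sum_{l=1}^N\exp(-l^2\sqrt w/2)\,\nu_l^w,\qquad U=w^{-1/2}.
$$

In the tilted measure $\rho_0^{0,jU\mathbf e}$, component $l$ has weight proportional to $\exp(-(l-j)^2\sqrt w/2)(1+o(1))$ as $w\to\infty$. The tilt changes each component by $o(1)$ in total variation. Fix $w$ so that $\mathrm{TV}(\rho_0^{0,jU\mathbf e},\nu_j^w)\le\varepsilon$ for every $j$. From now on, constants may depend on $\rho_0$, $w$ and $N$.

The posterior mean of $\rho_0$ is $m_0(s,\theta)=(h\theta+c)/(1+hs)$, where $c=c(s,\theta)$ lies in the convex hull of the Gaussian centers. The posterior covariances are bounded, and

$$
|m_0(s,\theta)-\theta/s|=\frac{|c-\theta/s|}{1+hs}\le\frac{C(1+|\theta/s|)}s. \tag{15}
$$

For each $j$ we compare four processes on $[0,\Lambda]$. Let $1\le S<\Lambda$ and $b=w/\log(\Lambda/S)$.

*Process I* starts at $jU\mathbf e$. Its drift is $m_0$ before time $S$ and $\theta/s-jb\mathbf e$ afterwards. After time $S$ we have $d(\Theta_s/s)=(-jb\mathbf e\,ds+dB_s)/s$. By (7),

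$$
\Theta_\Lambda/\Lambda\overset d=V-jw\mathbf e+jU\mathbf e/S+\sqrt{2/S-1/\Lambda}\;\xi,\qquad V\sim\rho_0^{0,jU\mathbf e}.
$$

For large $S$, this law is within $2\varepsilon$ of $\nu_j$ for every $\Lambda>S$. The same formulas show that $\mathbb E|\Theta_s/s|^2\le C$ on $[S,\Lambda]$, uniformly in $S$ and $\Lambda$.

*Process II* starts at $jU\mathbf e$ and has drift $m_0-jb\mathbf e$. By (15), the expected integrated squared difference of the drifts, along Process I, is at most $N^2b^2S+C/S$. Fix $S$ large, and then $\Lambda$ large so that $b$ is small. By Lemma 1, Processes I and II are within $\varepsilon$.

*Process III* starts at $0$. Its drift is $m_0+jA\mathbf e$ before a time $s_1<\Lambda$ and $m_0-jb\mathbf e$ afterwards, where $A=U/s_1$. The shifted process $\Theta_s+jU(1-s/s_1)_+\mathbf e$ has the same endpoint and starts at $jU\mathbf e$. Its drift equals that of Process II after $s_1$. Before $s_1$ the two drifts differ by at most $\mathrm{Lip}(m_0)NU+Nb$. Fix $s_1$ so small that $A>b$ and, by Lemma 1, the endpoints of II and III are within $\varepsilon$.

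*Process IV* is the fused process (8) with weight $\lambda_j=j\eta$, where $0<\eta<1/N$ and

$$
\rho_1\propto\delta_{A\mathbf e/\eta}+\exp\Big(-\frac{s_1(A^2-b^2)}{2\eta^2}\Big)\delta_{-b\mathbf e/\eta}.
$$

The posterior odds of the second atom against the first are

$$
\exp\Big(\frac{(s-s_1)(A^2-b^2)}{2\eta^2}-\frac{(A+b)\langle\theta,\mathbf e\rangle}{\eta}\Big).
$$

So as $\eta\to0$, $\eta m_1(s,\theta)$ tends to $A\mathbf e$ for $s<s_1$ and to $-b\mathbf e$ for $s>s_1$. Also $|\eta m_1|\le A$. The drift $(1-j\eta)m_0+j\eta m_1$ therefore converges almost everywhere to that of Process III, and the difference is at most a constant times $1+|\theta|$.

By dominated convergence along Process III and Lemma 1, Processes III and IV are within $\varepsilon$ for small $\eta$. Take $\mu_i=\rho_i*\mathcal N(0,I/\Lambda)$ and apply Lemma 2. ∎

### B.3 Proof of Theorem 3

On path space define

$$
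\tau=\int_0^1|u_1-u_0|^2ds,\qquad\ell=\int_0^1\Big\langle u_1-u_0,\;dX-\frac{u_0+u_1}2ds\Big\rangle .
$$

With $h=\lambda-\frac12$, Girsanov's theorem gives

$$
dQ_\lambda/dQ_{1/2}=\exp(h\ell-h^2\tau/2). \tag{16}
$$

Taking $h=\pm\frac12$ shows that $e^\ell=dQ_1/dQ_0=(p^1/p^0)(X_1)$. Thus $\ell$ is a function of the endpoint. So is $dQ_\lambda/dQ_{1-\lambda}=e^{2h\ell}$, which proves (3).

Under $Q_\lambda$, the variable $\ell-h\tau$ is the terminal value of a continuous martingale with quadratic variation $\tau$. Its exponential supermartingales, with parameter $-\kappa$ for $\lambda_+$ and $\kappa$ for $\lambda_-$, give

$$
\mathbb E_{\lambda_+}e^{-\kappa\ell+\kappa^2\tau/2}\le1,\qquad\mathbb E_{\lambda_-}e^{\kappa\ell}\le1 .
$$

Couple paths from $Q_{\lambda_+}$ and $Q_{\lambda_-}$ so that their endpoints agree on an event $A$ of probability $1-D$. Let $\tau_+$ be the value of $\tau$ on the first path. On $A$ the two values of $\ell$ agree, so the Cauchy–Schwarz inequality gives

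$$
\mathbb E\big[\mathbf 1_Ae^{\kappa^2\tau_+/4}\big]\le1. \tag{17}
$$

Using $e^x\ge1+x$, we get $\mathbb E[\mathbf 1_A\tau_+]\le4D/\kappa^2$. Hence $\mathbb E(\tau_+\wedge1)\le5D/\kappa^2$. The integrated squared difference between the drifts at $\lambda_+$ and any other weight is at most $\tau$. Lemma 1 now gives the first inequality in (4).

For the second, put $\mathcal Z=\int\sqrt{p^0p^1}$. By (16), $\mathcal Z=\int\sqrt{dQ_0\,dQ_1}=\mathbb E_{1/2}e^{-\tau/8}$. Since $\mathbb E_{1/2}e^{2h\ell-2h^2\tau}\le1$ and $h^2\le1/4$, equation (16) and Cauchy–Schwarz give

$$
Q_\lambda(\tau\le r)\le\big(\mathbb E_{1/2}[\mathbf 1_{\tau\le r}\,e^{h^2\tau}]\big)^{1/2}\le e^{3r/16}\mathcal Z^{1/2}.
$$

Together with (17), this yields $1-D\le e^{3r/16}\mathcal Z^{1/2}+e^{-\kappa^2r/4}$. At $r=2\log(1/\mathcal Z)$ the right side is $\mathcal Z^{1/8}+\mathcal Z^{\kappa^2/2}$. This is at most $2\mathcal Z^{\kappa^2/2}$ because $\kappa\le1/2$. ∎

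## C PROOF OF RESULTS IN SECTION 4

### C.1 Proof of Corollary 1

For $\sigma\in\{0,\dots,J-1\}^J$, let $\nu_\sigma$ be uniform on the union of the $J$ intervals $[jJ+\sigma_j,\,jJ+\sigma_j+1)$. Draw $\sigma$ uniformly, and then draw $n$ samples from $\nu_\sigma$. Let $A$ be the union of those intervals that contain no sample. Then $\nu_\sigma(A)\ge1-n/J$.

Given the data, each unobserved $\sigma_j$ is still uniform. So $\mathbb E\hat\nu(A)\le1/J$, and

$$
\mathbb E\,\mathrm{TV}(\hat\nu,\nu_\sigma)\ge1-(n+1)/J.
$$

Apply Theorem 2 to the list $(\nu_\sigma)$ with accuracy $1/J$. Replacing $\nu_\sigma$ by its fused approximation, in both the sample and the loss, costs at most $(n+1)/J$. Take $J\ge2(n+1)/\varepsilon$.

For the second claim, choose a closed subinterval of the prescribed interval that has positive length and avoids $\{0,\frac12,1\}$. Let a piecewise linear curve visit every $\nu_\sigma$ on this subinterval. Apply Theorem 1(b) with sufficiently small error, and repeat the argument with $\mathbb R^2\times A$. ∎

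### C.2 Proof of Theorem 4

We may assume $k\le n$. Put $s_0=1/(2Mn^6)$. Let $\tilde q_\lambda$ be the output of (1) when the drift is switched off on $[0,s_0]$.

**Step 1: the initial interval is negligible.** By (6), $\mathbb E_{Q_i}|u_i|^2\le M+d\le2M$ for $s\le1/2$. So $\tau_i=\int_0^{s_0}|u_i|^2ds$ has $Q_i$-mean at most $n^{-6}$. By Lemma 1, $Q_i$ and Wiener measure are within $\frac32n^{-3}$ on $[0,s_0]$. Under Wiener measure we therefore have $\mathbb E(\tau_i\wedge1)\le\frac52n^{-3}$. Since $|\sum_i\lambda_iu_i|^2\le\sum_i|u_i|^2$, a second use of Lemma 1 gives

$$
\mathrm{TV}(q_\lambda,\tilde q_\lambda)\le\tfrac32\sqrt{\tfrac52kn^{-3}}\le3/n.
$$

**Step 2: a polynomial modulus of continuity.** Under $Q_i$, the law of $X_1$ given $X_s=x$ is $\mu_i$ reweighted by a decreasing function of $|X_1-x/s|$. Such a reweighting cannot increase the mean of $|X_1-x/s|$. That mean is therefore at most $\sqrt M+|x|/s$, and (6) gives

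$$
|u_i(s,x)|\le\frac{2(|x|+\sqrt M)}{s(1-s)}.
$$

The score has mean zero under $p_t^i$, whose second moment is at most $M$. Hence $|\nabla\log p_t^i(y)|\le L(|y|+\sqrt M)$. Combining this with (2) and the previous bound,

$$
|u_i(s,x)|\le a(s)(|x|+\sqrt M),\qquad a(s)=\frac2s\min\Big\{L,\frac1{1-s}\Big\}.
$$

We have $\int_{s_0}^1a(s)ds\le4\log(eL/s_0)$. For the process defining $\tilde q_\lambda$, Grönwall's inequality gives

$$
\sup_s|X_s|+\sqrt M\le\big(\sqrt M+\sup_s|B_s|\big)(eL/s_0)^4.
$$

Therefore $\mathbb E\int_{s_0}^1\max_i|u_i|^2ds\le(LMn)^C$. By Lemma 1,

$$
\mathrm{TV}(\tilde q_\lambda,\tilde q_{\lambda'})\le(LMn)^C\|\lambda-\lambda'\|_1 .
$$

**Step 3: selection.** By Steps 1 and 2, there are $N\le(LMn)^{Ck}$ fused laws such that every $q_\lambda$ is within $7/n$ of one of them.

We apply the minimum distance estimator (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6). Among $N$ densities, it selects one whose total variation distance from $\nu$ is at most three times the smallest such distance, plus $2\max_A|\nu_n(A)-\nu(A)|$. Here $\nu_n$ is the empirical measure, and $A$ ranges over the at most $N^2$ sets on which one candidate density exceeds another.

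By Hoeffding's inequality, with probability at least $1-\delta$ this maximum is at most $\sqrt{\log(2N^2/\delta)/(2n)}$. ∎

### C.3 Proof of Theorem 5

The Gaussian models steer the sampler along a curve that depends on the weights, although its endpoint does not. The remaining model detects which curve is being followed.

Put $m=\lfloor(k-1)/4\rfloor\ge k/8$, $\alpha=1/(4m)$ and $R=\sqrt M/3$. Write points as $(y,x,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^{d'}$, where $d'=d-m-1\ge d/2$. Let $\mathbf e_0$ and $\mathbf e_j$ be the unit vectors of the coordinates $y$ and $x_j$.

**Step 1: the Gaussian models.** For $r\in[0,1]$ let $\omega(r)=(1+\eta r)^{-1-\alpha}\in[\frac12,1]$, and put

$$
s_*=\frac{\int_0^1r\,\omega(r)dr}{\int_0^1\omega(r)dr}.
$$

For each $j\le m$ and each sign $\sigma=\pm1$, include the two models

$$
\mathcal N(R\mathbf e_0+\sigma R\mathbf e_j,\;I),\qquad\mathcal N\big(R\mathbf e_0-\sigma R(1+\eta s_*)\mathbf e_j,\;I+\eta\,\mathbf e_j\mathbf e_j^{T}\big).
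$$

They satisfy (5), and their second moments are at most $d+\frac12+\frac{13}4R^2\le M$.

For $\theta\in[-1,1]^m$, give each of these two models weight $(1+\sigma\theta_j)/(8m)$. These weights sum to $1/2$. The other half goes to the model built in Step 3. Any unused models equal $\gamma$ and have weight zero. Write $Q_\theta$ and $q_\theta$ for the resulting path law and fused law.

Let $Q^0_\theta$ be the path law when the model of Step 3 is replaced by $\gamma$, whose drift is zero. In one dimension, $\mathcal N(b,1+v)$ has drift $(b+vx)/(1+vs)$. So under $Q_\theta^0$ the coordinates are independent, $z$ is a Brownian motion, $y$ has drift $R/2$, and

$$
dx_j=\frac{\alpha\eta}{1+\eta s}\big(x_j+\theta_jR(s-s_*)\big)ds+dB^j_s.
$$

Thus $x_j(s)$ equals $\theta_jH(s)$ plus a centered Gaussian whose variance is at most $2$ and does not depend on $\theta$. Here

$$
H(s)=\alpha\eta R(1+\eta s)^\alpha\int_0^s(r-s_*)\omega(r)dr.
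$$

The choice of $s_*$ gives $H(1)=0$. Hence the endpoint under $Q^0_\theta$ has one law $\Gamma$, the same for every $\theta$.

We have $|H|\le R$, and the differential equation for $H$ then gives $|H'|\le R/4$. Moreover,

$$
\int_0^s(s_*-r)\omega(r)dr=\frac{\int_0^s\!\int_s^1(r'-r)\omega(r)\omega(r')\,dr'dr}{\int_0^1\omega(r)dr}\ge\frac{s(1-s)}8.
$$

So $|H(s)|\ge\alpha\eta R\,s(1-s)/8$.

**Step 2: disjoint tubes.** Let $A_\theta\subset\mathbb R^{m+1}$ be the set of points within distance $r_0=20\sqrt{m+1}$ of the arc

$$
\{(Rs/2,\;\theta H(s)):0.02\le s\le0.98\}.
$$

Suppose $A_\theta$ meets $A_{\theta'}$. Then the arcs come within $2r_0$ of each other, at some times $s,s'$. The first coordinate gives $|s-s'|\le4r_0/R$, so $|H(s)-H(s')|\le r_0$. The other coordinates then give $\|\theta-\theta'\|_\infty|H(s)|\le3r_0$. For large $M_0$ it follows that

$$
\|\theta-\theta'\|_\infty\le\frac{Cm^{3/2}}{\eta\sqrt M}\le\frac C\eta M^{-1/8}<M^{-1/10}.
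$$

A grid of spacing $M^{-1/10}$ in $[-1,1]^m$ has at least $M^{k/80}$ points. Let $\mathcal T$ consist of $N=\lfloor M^{k/800}\rfloor$ of them. The tubes $A_\theta$, $\theta\in\mathcal T$, are disjoint. For large $M_0$ we have $N\ge16$ and $\log N\ge(k\log M)/1600$.

Define $\pi_{\theta\psi}(s)=\mathbb E_{Q^0_\theta}P_{2-s}\mathbf 1_{A_\psi}(y_s,x_s)$. This is the probability of $A_\psi$ under a Gaussian with mean $(Rs/2,\theta H(s))$ and coordinate variances at most $4$. By Markov's inequality, $\pi_{\theta\theta}(s)\ge0.99$ on $[0.02,0.98]$. Hence

$$
\int_0^1\pi_{\theta\theta}\,ds\ge0.9,\qquad\int_0^1\sum_{\psi\ne\theta}\pi_{\theta\psi}\,ds\le0.1. \tag{18}
$$

**Step 3: the last model.** There are unit vectors $v_\theta\in\mathbb R^{d'}$, $\theta\in\mathcal T$, with $|\langle v_\theta,v_\psi\rangle|\le0.1$ for $\theta\ne\psi$. Indeed, for random normalized sign vectors each pair fails with probability at most $2e^{-d'/200}$, and $N\le e^{d'/400}$.

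For $0<\varepsilon\le\eta/4$ put

$$
G(y,x,z)=\sum_{\psi\in\mathcal T}\mathbf 1_{A_\psi}(y,x)\sin\langle v_\psi,z\rangle,
$$

and let the last model be $(1+\varepsilon P_1G)\gamma$. Since $|G|\le1$ and $G$ is odd in $z$, this is a probability measure with second moment $d$.

For $r\ge1$, differentiating the Gaussian kernel gives $|\nabla P_rG|\le1$ and $\|\nabla^2P_rG\|_{\rm op}\le\sqrt2$. At forward time $t$ the model has density $1+\varepsilon(P_{2-s}G)(\sqrt s\,\cdot)$ relative to $\gamma$, where $s=e^{-2t}$. The Hessian of the logarithm of this density has norm at most $2\varepsilon$, so (5) holds. The drift

$$
u=\frac{\varepsilon\nabla P_{2-s}G}{1+\varepsilon P_{2-s}G}
$$

is Lipschitz and satisfies $|u|\le2\varepsilon$. This model has weight $1/2$, so Girsanov's theorem and Pinsker's inequality give

$$
D_{\rm KL}(q_\theta\|\Gamma)\le D_{\rm KL}(Q_\theta\|Q^0_\theta)\le\varepsilon^2/2,\qquad\mathrm{TV}(Q_\theta,Q_\theta^0)\le\varepsilon/2. \tag{19}
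$$

**Step 4: the outputs are separated.** Fix $\theta,\varphi\in\mathcal T$. Itô's formula for $e^{-(1-s)/2}\sin\langle v_\varphi,z_s\rangle$ gives

$$
\mathbb E_{q_\theta}\sin\langle v_\varphi,z\rangle=\frac12\,\mathbb E_{Q_\theta}\int_0^1e^{-(1-s)/2}\cos\langle v_\varphi,z_s\rangle\,\langle v_\varphi,u^z\rangle\,ds .
$$

We make two replacements, each at a cost of $O(\varepsilon^2)$ with an absolute constant. First, by (19), we replace $Q_\theta$ by $Q^0_\theta$. Second, we replace $u^z$ by

$$
\varepsilon\nabla_zP_{2-s}G=\varepsilon e^{-(2-s)/2}\sum_\psi P_{2-s}\mathbf 1_{A_\psi}(y,x)\cos\langle v_\psi,z\rangle\,v_\psi .
$$

Under $Q_\theta^0$, $z$ is a Brownian motion independent of $(y,x)$. For unit vectors $v,v'$ we have $\mathbb E\cos\langle v,z_s\rangle\cos\langle v',z_s\rangle=e^{-s}\cosh(s\langle v,v'\rangle)$. Therefore

$$
\mathbb E_{q_\theta}\sin\langle v_\varphi,z\rangle=\frac{\varepsilon e^{-3/2}}2\int_0^1\sum_\psi\pi_{\theta\psi}(s)\,\langle v_\varphi,v_\psi\rangle\cosh(s\langle v_\varphi,v_\psi\rangle)\,ds+O(\varepsilon^2).
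$$

By (18), the integral is at least $0.9-0.1\cosh1>0.74$ when $\theta=\varphi$. It is at most $0.1\cosh0.1+0.1\cosh1<0.26$ when $\theta\ne\varphi$. So there is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,

$$
\mathrm{TV}(q_\theta,q_\varphi)\ge\varepsilon/50\qquad\text{for all }\theta\ne\varphi\text{ in }\mathcal T. \tag{20}
$$

**Step 5: conclusion.** Set $\varepsilon=\min\{\varepsilon_0,\ \eta/4,\ \sqrt{\log N/(2n)}\}$, and draw $\theta$ uniformly from $\mathcal T$. By (19), the mutual information between $\theta$ and the $n$ samples is at most $n\varepsilon^2/2\le\frac14\log N$. By Fano's inequality, every test for $\theta$ errs with probability at least

$$
1-\frac14-\frac{\log2}{\log N}\ge\frac12.
$$

By (20), an estimate at distance less than $\varepsilon/100$ from $q_\theta$ identifies $\theta$. Every estimator therefore has

$$
\max_{\theta\in\mathcal T}\mathbb E\,\mathrm{TV}(\hat\nu,q_\theta)\ge\frac\varepsilon{200}\ge c\min\Big\{1,\sqrt{\frac{k\log M}n}\Big\}.\qquad∎
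$$
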